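\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[a4paper,margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\tcbset{result/.style={sharp corners,boxrule=0.5pt,left=6pt,right=6pt}}
\tcolorboxenvironment{theorem}{result,colframe=blue!40!black,colback=blue!3}
\tcolorboxenvironment{lemma}{result,colframe=black!55,colback=black!2}
\tcolorboxenvironment{corollary}{result,colframe=black!55,colback=black!2}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Ef}{E_{\mathrm F}}
\newcommand{\Ec}{E_{\mathrm C}}
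\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}

\title{\Large\textbf{Entanglement cost of depolarization from a second derivative}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entanglement cost of a state is a limit over many copies, so a lower bound must account for collective preparation. Fang [arXiv:2610.00187] bounded the cost of every two-qubit state from below by Wootters' function of its normalized entangled fraction, and thereby found the cost of all two-qubit Bell-diagonal states. We give a short, self-contained proof of this theorem. It rests on one estimate for the second derivative of the entanglement entropy, obtained from the Cauchy--Schwarz inequality and the operator concavity of the logarithm. Integrating the estimate along a hyperbola bounds the entanglement of a superposition, and this lets us remove the copies one at a time. No log-Sobolev inequality, Schatten-norm inequality or interpolation theorem is used. Integrating the same estimate along a straight line reproves Fang's later result that cost and entanglement of formation agree for isotropic states in every finite dimension.
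\end{abstract}

{\small\tableofcontents}

\section{Introduction}

The rate at which entanglement is consumed in preparing many copies of a bipartite state $\rho$ is the regularization $\Ec(\rho)$ of its entanglement of formation $\Ef(\rho)$~\cite{HHT}. Formulas for $\Ef$ have long been available for two qubits and for isotropic states~\cite{Wootters,TV}, but they bound $\Ec$ only from above. Fang~\cite{Fang1} proved the lower bound $\Ec(\rho)\ge W(F(\rho))$ for all two-qubit states, where $W$ is Wootters' function and $F$ is the normalized entangled fraction. The bound is attained by Bell-diagonal states, and so by depolarized Bell pairs.

The proofs of this theorem that we know of all pass through a substantial auxiliary result. The original one constructs a family of quantum Markov semigroups, computes their log-Sobolev constants, and invokes a comparison of Dirichlet forms~\cite{BDR} and an exact tensorization theorem~\cite{DGO}. Lin~\cite{Lin} and D.-D.~Dong et al.~\cite{DSY} extended $\Ec=\Ef$ to all two-qubit states; for Lin's argument we follow the account in Ref.~\cite[Appendix~A]{Fang3}. They measure one qubit pair in bases with uniform outcomes and differentiate Hanner's inequality for Schatten $p$-norms at $p=2$. That inequality has elementary proofs for $p\ge3$~\cite{BCL,KM}, but near $p=2$ it is supplied by Hein\"avaara's theory of tracial joint spectral measures~\cite{Heinavaara}. A revised version of Fang's paper~\cite{Fang2} treats isotropic states in all dimensions. It proves a comparison for Schatten norms of block matrices, using complex interpolation and a trace expansion, and then differentiates in the exponent. Adesso and Fang~\cite{AF} reach all qubit--qudit states by a longer argument.

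We prove Fang's bound (Theorem~\ref{thm:main}) by differentiating the entropy itself. If two vectors $v,w$ have the same norm, the second derivative of the entanglement entropy at $v$ in the direction $w$ is bounded below in terms of the entanglement of $w$ (Lemma~\ref{lem:second}). On the hyperbola $\alpha\cosh t+\beta\sinh t$ spanned by two unit vectors, position and velocity always have the same norm. The bound therefore becomes a linear differential inequality with constant coefficients, and solving it produces Wootters' function (Lemma~\ref{lem:super}). The measurement step of Refs.~\cite{Lin,DSY} finishes the proof. Beyond the regularization formula, we import only textbook properties of the matrix logarithm.

The same second-derivative bound handles qudits. Along the line segment suggested by Ref.~\cite{Fang2}, it gives the cost of isotropic states in every dimension (Theorem~\ref{thm:qudit}), and with it the cubic-norm bound of Ref.~\cite{Fang1} (Appendix~\ref{app:cubic}). The qubit proof does not depend on this part. All statements about entanglement cost below are due to the authors cited above; our contribution is the proofs.

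\section{Preliminaries}

\paragraph{Notation.}
Spaces are finite dimensional and logarithms are natural, so a Bell pair counts as $\ln2$. Dividing by $\ln 2$ converts each result to ebits. The binary entropy is denoted by $h$. For a vector $v$ on $AB$, not necessarily normalized, write $v_A:=\tr_B\proj v$, and similarly for other marginals. Put
\begin{align}
E(v):=-\tr(v_A\ln v_A),\qquad\text{so that}\qquad
E(\sqrt c\,v)=cE(v)-\|v\|^2c\ln c\quad(c>0).
\label{eq:scaling}
\end{align}
Vectors on $AA'BB'$ are always cut as $AA':BB'$.

\paragraph{Entangled fraction and isotropic states.}
The normalized entangled fraction of a state on $\CC^d\otimes\CC^d$ is $F(\rho):=2\max_\Phi\bra\Phi\rho\ket\Phi-1$, where $\Phi$ runs over maximally entangled unit vectors. Any two such vectors differ by a local unitary. With $\Phi_d:=d^{-1/2}\sum_i\ket{ii}$, the isotropic states considered here are $\rho_{p,d}:=(1-p)\proj{\Phi_d}+pI/d^2$ for $0\le p\le1$.

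\paragraph{Entanglement cost.}
The entanglement of formation $\Ef(\rho)$ is the infimum of $\sum_xp_xE(\psi_x)$ over decompositions $\rho=\sum_xp_x\proj{\psi_x}$ into unit vectors. By its definition it is convex, subadditive and invariant under local unitaries. By Ref.~\cite{HHT},
\begin{align}
\Ec(\rho)=\lim_{n\to\infty}\frac1n\Ef(\rho^{\otimes n})\le\Ef(\rho).
\label{eq:cost}
\end{align}

\paragraph{Wootters' function.}
Set $W(c):=h\bigl(\tfrac12+\tfrac12\sqrt{1-c^2}\bigr)$ for $0\le c\le1$, and $W(c):=0$ for $c<0$. If $c=1/\cosh2t$ with $t\geq 0$, the two probabilities in $h$ are $e^{\pm2t}/(2\cosh2t)$, and hence
\begin{align}
W(c)=\ln(2\cosh2t)-2t\tanh2t.
\label{eq:W}
\end{align}
This gives $W'(c)=2t/\sinh2t$, which is positive and increases with $c$. Thus $W$ is nondecreasing and convex on $[-1,1]$.

\paragraph{The matrix logarithm.}
We use three facts from Ref.~\cite[Chapter~V]{Bhatia}. First, the derivative of $\ln$ at $\operatorname{diag}(\lambda_k)>0$ multiplies the $(k,l)$ entry of a perturbation by $(\ln\lambda_k-\ln\lambda_l)/(\lambda_k-\lambda_l)$. Here and below, a difference quotient at equal arguments means the derivative. Second, operator concavity gives Jensen's inequality $V^\dagger(\ln T)V\le\ln(V^\dagger TV)$ for $T>0$ and any isometry $V$. Third, $0<T\le T'$ implies $\ln T\le\ln T'$; this is needed only for qudits.

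\paragraph{Full Schmidt rank.}
Enlarging a local space changes neither $E$ nor $\Ef$, so we may take the two local dimensions to be equal. The function $E$ is continuous everywhere, and it is smooth at vectors of full Schmidt rank. At such a vector $v$, let $E'(v;w)$ and $E''(v;w)$ be the first two derivatives of $s\mapsto E(v+sw)$ at $s=0$, for real $s$. The first is
\begin{align}
E'(v;w)=-2\operatorname{Re}\bra w(I+\ln v_A)\otimes I\ket v.
\label{eq:first}
\end{align}
After multiplying $w$ by a phase arbitrarily close to $1$, the whole line $v+sw$, $s\in\mathbb R$, has full Schmidt rank. Indeed, the determinant of the coefficient matrix of $v+zw$ is a polynomial in $z$ that is nonzero at $0$, and a small rotation moves its zeros off the real axis.

\section{Entanglement cost for qubit states}
\label{sec:qubit}

We first prove the lower bound and then list states that attain it.

\subsection{The lower bound for two qubits}

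\begin{theorem}[Entangled-fraction bound~\cite{Fang1}]
\label{thm:main}
Every two-qubit state $\rho$ satisfies $\Ef(\rho^{\otimes n})\ge nW(F(\rho))$ for all $n\ge1$. Consequently,
\begin{align}
\Ec(\rho)\ge W(F(\rho)).
\end{align}
\end{theorem}

The first two lemmas bound the second derivative of $E$, the third integrates this bound, and the fourth applies the result to one qubit pair. The second derivative involves both marginals, through the operator
\begin{align}
T(\sigma,\tau):=\tfrac12(\sigma\otimes I+I\otimes\tau).
\end{align}

\begin{lemma}[Two-sided Gibbs inequality]
\label{lem:gibbs}
Let $w\in\CC^m\otimes\CC^m$, and let $\sigma,\tau>0$ on $\CC^m$ satisfy $\tr\sigma=\tr\tau=\|w\|^2$. Then
\begin{align}
-\bra w\ln T(\sigma,\tau)\ket w\ge E(w).
\end{align}
\end{lemma}

\begin{proof}
Take a Schmidt decomposition $w=\sum_{k=1}^m\sqrt{r_k}\ket{a_k}\ket{b_k}$ and the isometry $V\ket k:=\ket{a_k}\ket{b_k}$. The matrix $V^\dagger T(\sigma,\tau)V$ is diagonal, with entries $q_k=\frac12\bra{a_k}\sigma\ket{a_k}+\frac12\bra{b_k}\tau\ket{b_k}$, and $\sum_kq_k=\sum_kr_k$. The operator Jensen inequality and the classical Gibbs inequality give
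\[
\bra w\ln T(\sigma,\tau)\ket w\le\sum_kr_k\ln q_k\le\sum_kr_k\ln r_k=-E(w).\qedhere
\]
\end{proof}

\begin{lemma}[Second-derivative bound]
\label{lem:second}
Let $v,w\in\CC^m\otimes\CC^m$, with $v$ of full Schmidt rank. Then
\begin{align}
E''(v;w)\ge-2\bra w\ln T(v_A,v_B)\ket w-6\|w\|^2.
\label{eq:second}
\end{align}
In particular, if $\|v\|=\|w\|$, then
\begin{align}
E''(v;w)\ge2E(w)-6\|w\|^2.
\label{eq:second-equal}
\end{align}
\end{lemma}

\begin{proof}
In Schmidt bases of $v$, write $v=\sum_kx_k\ket{kk}$ with $x_k>0$, and $w=\sum_{k,l}w_{kl}\ket{kl}$. Then $(v+sw)_A=v_A+sD+s^2w_A$, where $D_{kl}=x_lw_{kl}+x_k\overline{w_{lk}}$. The formula for the derivative of the logarithm gives
\begin{align}
-E''(v;w)=2\sum_{k,l}|w_{kl}|^2(1+\ln x_k^2)+\sum_{k,l}|D_{kl}|^2\,\frac{\ln x_k^2-\ln x_l^2}{x_k^2-x_l^2}.
\label{eq:hessian}
\end{align}
By Cauchy--Schwarz, $|D_{kl}|^2\le(x_k+x_l)(x_l|w_{kl}|^2+x_k|w_{lk}|^2)$. The quotient in Eq.~\eqref{eq:hessian} is positive and symmetric in $k,l$, so
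\begin{align}
-E''(v;w)&\le\sum_{k,l}|w_{kl}|^2\Bigl[2+4\ln x_k+4x_l\frac{\ln x_k-\ln x_l}{x_k-x_l}\Bigr]
=\sum_{k,l}|w_{kl}|^2\Bigl[2+4\,\frac{x_k\ln x_k-x_l\ln x_l}{x_k-x_l}\Bigr].
\end{align}
The last quotient is the mean of the concave function $1+\ln x$ between $x_l$ and $x_k$. The bracket is therefore at most
\begin{align}
6+4\ln\frac{x_k+x_l}2\le6+2\ln\frac{x_k^2+x_l^2}2.
\end{align}
Since $T(v_A,v_B)\ket{kl}=\frac12(x_k^2+x_l^2)\ket{kl}$, this proves Eq.~\eqref{eq:second}. Lemma~\ref{lem:gibbs} then gives Eq.~\eqref{eq:second-equal}.
\end{proof}

To use Eq.~\eqref{eq:second-equal}, we move along a curve whose velocity is as long as its position vector.

\begin{lemma}[Entanglement of superpositions]
\label{lem:super}
Let $\alpha,\beta$ be bipartite unit vectors, not necessarily orthogonal. For $0\le q\le1$, put $\psi_\pm:=\sqrt q\,\alpha\pm\sqrt{1-q}\,\beta$. Then
\begin{align}
\frac{E(\psi_+)+E(\psi_-)}2\ge qE(\alpha)+(1-q)E(\beta)+W(|2q-1|)-\ln2.
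\label{eq:super}
\end{align}
\end{lemma}

\begin{proof}
By symmetry and continuity, assume that $q>1/2$ and that $\alpha,\beta$ have full Schmidt rank. After a small change in the phase of $\beta$, so does every nonzero real combination of them. Set
\begin{align}
v_t:=\alpha\cosh t+\beta\sinh t,\qquad w_t:=\alpha\sinh t+\beta\cosh t.
\end{align}
Each curve is the derivative of the other, and $\|v_t\|^2=\|w_t\|^2=\cosh2t+\operatorname{Re}\langle\alpha|\beta\rangle\sinh2t$. Equation~\eqref{eq:first} gives $E'(v;v)=2E(v)-2\|v\|^2$. By the chain rule and Eq.~\eqref{eq:second-equal},
\begin{align}
\frac{d^2}{dt^2}E(v_t)=E''(v_t;w_t)+E'(v_t;v_t)\ge2E(v_t)+2E(w_t)-8\|v_t\|^2,
\end{align}
and the same lower bound holds for the second derivative of $E(w_t)$. The even parts $x(t):=\frac12[E(v_t)+E(v_{-t})]$ and $y(t):=\frac12[E(w_t)+E(w_{-t})]$ thus satisfy
\begin{align}
x''\ge2(x+y)-8\cosh2t,\qquad y''\ge2(x+y)-8\cosh2t.
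\end{align}
Both become equalities for the even functions
\begin{align}
x_0(t)&:=E(\alpha)\cosh^2t+E(\beta)\sinh^2t-2t\sinh2t,\\
y_0(t)&:=E(\alpha)\sinh^2t+E(\beta)\cosh^2t-2t\sinh2t,
\end{align}
which have the same values and slopes as $x,y$ at $t=0$. So $\delta:=x+y-x_0-y_0$ obeys $\delta''\ge4\delta$ and $\delta(0)=\delta'(0)=0$, whence
\begin{align}
\delta(t)=\frac12\int_0^t\sinh(2t-2s)\,\bigl[\delta''(s)-4\delta(s)\bigr]\,ds\ge0\qquad(t\ge0).
\end{align}
It follows that $(x-x_0)''\ge2\delta\ge0$, and therefore $x\ge x_0$ for $t\ge0$.

Now let $c:=2q-1$ and choose $t\ge0$ with $\cosh2t=1/c$. Then $c\cosh^2t=q$ and $\psi_\pm=\sqrt c\,v_{\pm t}$. By Eq.~\eqref{eq:scaling}, the left side of Eq.~\eqref{eq:super} equals $c\,x(t)-\ln c$. By Eq.~\eqref{eq:W}, the right side equals $c\,x_0(t)-\ln c$.
\end{proof}

The next step is the measurement argument of Refs.~\cite{Lin,DSY}. Because we only need the overlap with the singlet $\Psi:=(\ket{01}-\ket{10})/\sqrt2$, the choice of bases is immediate.

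\begin{lemma}[Removing a qubit pair]
\label{lem:pair}
Let $\psi$ be a unit vector on $AA'BB'$, where $A,B$ are qubits, and put $f:=\bra\Psi\psi_{AB}\ket\Psi$. Then
\begin{align}
E(\psi)\ge W(2f-1)+\Ef(\psi_{A'B'}).
\end{align}
\end{lemma}

\begin{proof}
Choose an axis in $\mathbb R^3$ orthogonal to the Bloch vectors of $\psi_A$ and $\psi_B$, and let $\ket0,\ket1$ be the spin basis along this axis on both qubits. Measuring either qubit gives a uniform bit. If $q$ is the probability that the two bits differ, the outcomes $01,10$ thus have probability $q/2$ each, and $00,11$ have probability $(1-q)/2$ each. Hence $\psi=\sqrt q\,\alpha+\sqrt{1-q}\,\beta$ with
\begin{align}
\alpha=\frac{\ket{01}\otimes\phi_{01}+\ket{10}\otimes\phi_{10}}{\sqrt2},\qquad
\beta=\frac{\ket{00}\otimes\phi_{00}+\ket{11}\otimes\phi_{11}}{\sqrt2},
\end{align}
for unit vectors $\phi_{ij}$ on $A'B'$. The singlet lies in the span of $\ket{01},\ket{10}$ for every axis, so $q\ge f$.

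The local unitary $-Z_A\otimes Z_B$, with $Z=\proj0-\proj1$, fixes $\alpha$ and negates $\beta$. Thus $E(\psi_-)=E(\psi_+)=E(\psi)$ in Lemma~\ref{lem:super}. The marginal $\alpha_{AA'}$ is block diagonal, so $E(\alpha)=\ln2+\frac12[E(\phi_{01})+E(\phi_{10})]$, and likewise for $\beta$. The terms $\ln2$ cancel in Eq.~\eqref{eq:super}, leaving
\begin{align}
E(\psi)\ge W(|2q-1|)+\frac q2\bigl[E(\phi_{01})+E(\phi_{10})\bigr]+\frac{1-q}2\bigl[E(\phi_{00})+E(\phi_{11})\bigr].
\label{eq:loss}
\end{align}
The first term is at least $W(2f-1)$. The others are the average entanglement of a decomposition of $\psi_{A'B'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After a local unitary, $F(\rho)=2\bra\Psi\rho\ket\Psi-1$. Let $AB$ be the first copy in $\rho^{\otimes n}$ and let $A'B'$ be the rest. Average Lemma~\ref{lem:pair} over any decomposition of $\rho^{\otimes n}$. Convexity of $W$ and $\Ef$ gives
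\begin{align}
\Ef(\rho^{\otimes n})\ge W(F(\rho))+\Ef(\rho^{\otimes(n-1)}),
\end{align}
where the last term is zero for $n=1$. Induction and Eq.~\eqref{eq:cost} complete the proof.
\end{proof}

\begin{remark}
A version of Eq.~\eqref{eq:hessian} underlies the work of Gour and Friedland on local additivity~\cite{GF}. Equation~\eqref{eq:second-equal} is an entropic counterpart of the second-derivative estimates behind the uniform convexity of Schatten norms~\cite{BCL,RX}. Bounds on the entanglement of superpositions go back to Ref.~\cite{LPS}. Inequality~\eqref{eq:super} is the derivative of Hanner's inequality at $p=2$, and Ref.~\cite[Eq.~(S7)]{DSY} obtains it in that way from Ref.~\cite{Heinavaara}, for the even and odd parts of a block matrix. To our knowledge, its derivation along a hyperbola is new.
\end{remark}

\subsection{States that attain the bound}

Wootters' formula states that $\Ef(\rho)=W(C(\rho))$ for two qubits, where $C$ is the concurrence~\cite{Wootters}. Let $N(\rho):=\tr|\rho^\Gamma|-1$, where $\Gamma$ is the partial transpose. The exact costs follow from Theorem~\ref{thm:main} as in Ref.~\cite{Fang1}.

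\begin{corollary}[Exact qubit costs~\cite{Fang1}]
A two-qubit Bell-diagonal state with largest eigenvalue $q_{\max}$ satisfies
\begin{align}
\Ec(\rho)=\Ef(\rho)=W(2q_{\max}-1).
\end{align}
In particular, $\Ec(\rho_{p,2})=W(1-3p/2)$. The equality $\Ec(\rho)=\Ef(\rho)$ also holds for every two-qubit state with $N(\rho)=C(\rho)$.
\end{corollary}

\begin{proof}
We have $W(F(\rho))\le\Ec(\rho)\le\Ef(\rho)=W(C(\rho))$, so it suffices to check $F(\rho)\ge C(\rho)$ when $C(\rho)>0$. For a Bell-diagonal state, $C(\rho)=\max\{0,2q_{\max}-1\}$ and $F(\rho)\ge2q_{\max}-1$. The state $\rho_{p,2}$ has $q_{\max}=1-3p/4$.

If $N(\rho)=C(\rho)>0$, the unique negative eigenvalue $-N(\rho)/2$ of $\rho^\Gamma$ has a maximally entangled unit eigenvector $\Xi$~\cite{VADD}. The operator $I/2-\proj\Xi^\Gamma$ projects onto a maximally entangled vector, as one sees by rotating $\Xi$ to $\Phi_2$. Its expectation in $\rho$ is $(1+N(\rho))/2$, so $F(\rho)\ge N(\rho)=C(\rho)$.
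\end{proof}

\begin{remark}
Equation~\eqref{eq:loss} holds for any two local bases with uniform outcomes. By Ref.~\cite[Lemma~5]{DSY}, such bases can be chosen with $|2q-1|\ge C(\psi_{AB})$, which gives $E(\psi)\ge\Ef(\psi_{AB})+\Ef(\psi_{A'B'})$. Lemma~\ref{lem:super} therefore also replaces Hein\"avaara's theorem in the proof that $\Ec=\Ef$ for all two-qubit states.
\end{remark}

\section{Entanglement cost for qudit states}
\label{sec:qudit}

We now apply Lemma~\ref{lem:second} in local dimension $d\ge2$. Put $g(x):=-x^2\ln x^2$. For $1/d<f\le1$, define
\begin{align}
c:=\sqrt{\frac{d(1-f)}{d-1}},\qquad b:=\sqrt{\frac fd}-\frac cd>0,\qquad e_d(f):=g(b+c)+(d-1)g(b).
\label{eq:bc}
\end{align}
Then $db+c=\sqrt{df}$ and $db^2+2bc+c^2=1$. Thus $e_d(f)$ is the entanglement of the unit vector $b\sum_i\ket{ii}+c\ket{00}$, whose squared overlap with $\Phi_d$ is $f$. Set $e_d(f):=0$ for $0\le f\le1/d$, and let $\cE_d$ be the largest convex function on $[0,1]$ below $e_d$. Terhal and Vollbrecht~\cite{TV} showed that $\Ef(\rho_{p,d})=\cE_d(\bra{\Phi_d}\rho_{p,d}\ket{\Phi_d})$.

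\begin{theorem}[Qudit bound and isotropic cost~\cite{Fang2}]
\label{thm:qudit}
For every state $\rho$ on $\CC^d\otimes\CC^d$ and every maximally entangled unit vector $\Phi$,
\begin{align}
\Ec(\rho)\ge\cE_d(\bra\Phi\rho\ket\Phi).
\label{eq:qudit}
\end{align}
In particular, $\Ec(\rho_{p,d})=\Ef(\rho_{p,d})$ for all $d\ge2$ and $0\le p\le1$.
\end{theorem}

We again remove one pair at a time. The idea of expanding to second order about a block-diagonal vector, with the parameters $b$ and $c$, comes from Ref.~\cite[Section~3.3]{Fang2}, where it is applied to Schatten norms and the remainder is controlled by complex interpolation. For the entropy, Eq.~\eqref{eq:second} and monotonicity of the logarithm suffice.

\begin{lemma}[Removing a qudit pair]
\label{lem:qudit}
Let $\psi$ be a unit vector on $AA'BB'$ with $\dim A=\dim B=d$, and put $f:=\bra{\Phi_d}\psi_{AB}\ket{\Phi_d}$. Then
\begin{align}
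E(\psi)\ge e_d(f)+\Ef(\psi_{A'B'}).
\end{align}
\end{lemma}

\begin{proof}
For $f\le1/d$, this says that discarding local systems does not increase $\Ef$~\cite{BDSW}. For $f>1/d$, write $\psi=\sqrt f\,\Phi_d\otimes\phi+\sqrt{1-f}\,\xi$ with unit vectors $\phi,\xi$ and $(\bra{\Phi_d}\otimes I)\xi=0$. Define
\begin{align}
\gamma:=\sum_i\ket{ii}\otimes\phi,\qquad \chi:=\frac\gamma d+\sqrt{1-\frac1d}\;\xi,\qquad v_t:=b\gamma+t\chi.
\end{align}
Then $\|\chi\|=1$, $v_c=\psi$ and $\tr_{AB}\ket\gamma\!\bra\chi=\proj\phi$. In particular,
\begin{align}
\psi_{A'B'}=(db^2+2bc)\proj\phi+c^2\chi_{A'B'}.
\label{eq:mixture}
\end{align}
Take $\dim A'=\dim B'$. Since $\Ef$ is continuous~\cite{Nielsen}, we may perturb $\phi$ to have full Schmidt rank, and then perturb the phase of $\xi$ so that every $v_t$ with $t\ge0$ has full Schmidt rank. Neither step changes $f$.

At the start of the segment, $(v_0)_{AA'}=b^2I\otimes\phi_{A'}$. Together with Eq.~\eqref{eq:first}, this gives
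\begin{align}
E(v_0)=d\,g(b)+db^2E(\phi),\qquad E'(v_0;\chi)=g'(b)+2bE(\phi).
\label{eq:initial}
\end{align}
To bound the second derivative, write $\chi=\sum_i\sqrt{p_i}\,\ket i_A\otimes\chi_i$ with unit vectors $\chi_i$. For $t\geq0$, Cauchy--Schwarz with the weights $b$ and $tp_i$, whose sum is $b+t$, yields
\begin{align}
\proj{v_t}\le(b+t)\Bigl(b\proj\gamma+t\sum_i\proj i\otimes\proj{\chi_i}\Bigr).
\end{align}
Tracing out $BB'$ gives $(v_t)_{AA'}\le(b+t)^2\sum_i\proj i\otimes\sigma_i$, where $\sigma_i:=[b\phi_{A'}+t(\chi_i)_{A'}]/(b+t)$ is a full-rank state. The same argument on the other side gives full-rank states $\tau_j$ on $B'$, so that
\begin{align}
T\bigl((v_t)_{AA'},(v_t)_{BB'}\bigr)\le(b+t)^2\sum_{i,j}\proj{ij}\otimes T(\sigma_i,\tau_j).
\end{align}
Take logarithms, insert the result in Eq.~\eqref{eq:second}, and apply Lemma~\ref{lem:gibbs} in each block. With $\chi=\sum_{i,j}\sqrt{p_{ij}}\,\ket{ij}\otimes\chi_{ij}$ for unit vectors $\chi_{ij}$, we obtain
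\begin{align}
E''(v_t;\chi)\ge-6-4\ln(b+t)+2\sum_{i,j}p_{ij}E(\chi_{ij})\ge g''(b+t)+2\Ef(\chi_{A'B'}).
\end{align}
Integrating twice from $0$ to $c$, with the initial values~\eqref{eq:initial}, gives
\begin{align}
E(\psi)\ge g(b+c)+(d-1)g(b)+(db^2+2bc)E(\phi)+c^2\Ef(\chi_{A'B'}).
\end{align}
By Eq.~\eqref{eq:mixture} and convexity, the last two terms sum to at least $\Ef(\psi_{A'B'})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qudit}]
Rotate $\Phi$ to $\Phi_d$. In Lemma~\ref{lem:qudit}, replace $e_d$ by the convex function $\cE_d\le e_d$ and average over a decomposition of $\rho^{\otimes n}$. This gives $\Ef(\rho^{\otimes n})\ge\cE_d(\bra\Phi\rho\ket\Phi)+\Ef(\rho^{\otimes(n-1)})$, and Eq.~\eqref{eq:qudit} follows by induction and Eq.~\eqref{eq:cost}. For $\rho_{p,d}$ and $\Phi=\Phi_d$, the lower bound equals the upper bound $\Ef(\rho_{p,d})$.
\end{proof}

\section{Conclusion}

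One bound on the second derivative of the entanglement entropy accounts for the cost of two-qubit Bell-diagonal states and of isotropic states. For qubits it is integrated along a hyperbola, and for general dimensions along a line. Neither argument requires an inequality for Schatten norms or a tensorization theorem.

The parallel and sequential simulation costs of a depolarizing channel both equal the cost of its isotropic Choi state~\cite[Theorem~1 and Section~IV]{Wilde}. Given that reduction, the proofs above also cover the costs of depolarizing channels found in Refs.~\cite{Fang1,Fang2}.

\appendix
\section{Recovering the cubic-norm bound}
\label{app:cubic}

For completeness, we check that Theorem~\ref{thm:qudit} contains the qudit bound of Ref.~\cite{Fang1}. Let $K_d(r)$ be the $2\to3$ norm of $X\mapsto rX+(1-r)(\tr X)I/d$ on $d\times d$ matrices, with Schatten norms taken with respect to the normalized trace.

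\begin{corollary}[Cubic-norm bound~\cite{Fang1}]
For $d\ge3$, $0<r\le1$ and every state $\rho$ on $\CC^d\otimes\CC^d$,
\begin{align}
\Ec(\rho)\ge\ln d+3\bigl(1-F(\rho)\bigr)\ln r-6\ln K_d(r).
\end{align}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:qudit}, it suffices to show that the affine function $\ell(f):=\ln d+6(1-f)\ln r-6\ln K_d(r)$ lies below $e_d$, for then it lies below $\cE_d$. Since $\ell$ is nondecreasing and $e_d$ is continuous at $1/d$, we may take $f>1/d$.

With $b,c$ from Eq.~\eqref{eq:bc}, let $x:=\sqrt d\,(b+c,b,\dots,b)$, and let $\EE$ average over the $d$ coordinates. Then $\EE x=\sqrt f$, $\EE x^2=1$ and $\EE[x^2\ln x^2]=\ln d-e_d(f)$. For $y_s:=sx+(1-s)\sqrt f$ and $0<s\le1$,
\begin{align}
s\frac{d}{ds}\EE[x^2\ln y_s]=1-f-(1-s)^2\sqrt f\;\EE\frac{(x-\sqrt f)^2}{y_s}\le1-f.
\end{align}
Dividing by $s$ and integrating over $[r,1]$ gives $\EE[x^2\ln y_r]\ge\EE[x^2\ln x]+(1-f)\ln r$. Testing $K_d(r)$ on $\operatorname{diag}(x)$ and using Jensen's inequality, we conclude that
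\begin{align}
6\ln K_d(r)\ge2\ln\EE y_r^3\ge2\,\EE\Bigl[x^2\ln\frac{y_r^3}{x^2}\Bigr]\ge\ln d-e_d(f)+6(1-f)\ln r.
\end{align}
This is $\ell(f)\le e_d(f)$.
\end{proof}

\end{document}
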